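# Inverse Ackermann estimates for trajectories of differential inclusions with re-entrant state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(t,x)$ be bounded, measurable in $t$ and Lipschitz in $x$, and let $\Omega\subset\mathbb R^n$, $n\ge2$, be a compact set which is locally $C^{1,1}$-diffeomorphic to polyhedral cones, convex or not. Under the classical inward pointing condition, we show that a trajectory of $\dot x\in F(t,x)$ which misses the constraint $x\in\Omega$ and a given initial point by at most $\varepsilon$ has a feasible neighbor. On short time intervals their distance is bounded by a power of $1/\alpha_{n-1}(1/\varepsilon)$, where $\alpha_2=\log$, $\alpha_3=\log^*,\dots$ is the inverse Ackermann hierarchy. Outside a cube in $\mathbb R^n$, $n\ge3$, the worst case on short intervals is exactly of order $1/\alpha_{n-1}(1/\varepsilon)$, even for feasible reference trajectories.

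**Mathematics Subject Classification.** 34A60, 34H05, 49L25, 93C15.

**Keywords.** Differential inclusion, State constraints, Neighboring feasible trajectories, Re-entrant corners, Ackermann hierarchy.

## 1. Introduction

This paper deals with the differential inclusion
$$\dot x\in F(t,x), \tag{DI}$$
whose state is required to satisfy
$$x(t)\in\Omega,\qquad t\in[0,T]. \tag{1.1}$$
Throughout, $F$ is bounded, Lipschitz in $x$ and only measurable in $t$. Absolutely continuous solutions of (DI) are called *$F$-trajectories*, and those which obey (1.1) are called *feasible*. Let $x^*$ be an $F$-trajectory which stays within distance $\varepsilon$ of $\Omega$, and let $x_0\in\Omega$ be within distance $\varepsilon$ of $x^*(0)$. A *neighboring feasible trajectories* (NFT) theorem provides a feasible trajectory $x$ with $x(0)=x_0$ and
$$\|x-x^*\|_{\mathbf L^\infty}\le\omega(\varepsilon),\qquad \lim_{\varepsilon\to0}\omega(\varepsilon)=0. \tag{1.2}$$

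Facchi and Hoehener [8] proved such a theorem when $\Omega$ is an intersection of transversal smooth sets. They found that, if $x^*$ is itself feasible, every Hölder exponent $\beta<1$ is allowed for small $\varepsilon$. Their proof straightens $\Omega$ into a convex cone and takes convex combinations of trajectories. This suggests the following question.

**Q:** Suppose that *unions* of these sets are allowed too, so that $\Omega$ has re-entrant corners, as the exterior of a cube does. Does (1.2) still hold? If so, how good can $\omega$ be when $x^*$ is feasible?

Under the inward pointing condition going back to Soner [14], $\omega$ is linear when $\partial\Omega$ is smooth (Frankowska and Rampazzo [12]). On general closed sets it is linear if $F$ is absolutely continuous from the left in $t$ (Bettiol, Frankowska and Vinter [4]) or has bounded variation in $t$ (Bettiol and Vinter [5]). Examples in [4] show that linear and Hölder estimates can fail for rougher time dependence and infeasible $x^*$. For measurable dynamics, linear estimates on nonsmooth sets are available under a stronger inward pointing condition [10, 11]; see also [3] for results with restrictions on the initial point. To our knowledge, for measurable dynamics and the classical condition, even the existence of a modulus outside a cube had not been established.

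The answer to **Q** depends on the dimension. Let $\alpha_1,\alpha_2,\dots$ be the inverse Ackermann hierarchy (Sect. 2.3) and put $\omega_n(\varepsilon)=1/\alpha_{n-1}(1/\varepsilon)$. As $\varepsilon\to0$,
$$\omega_2(\varepsilon)\asymp\varepsilon,\qquad \omega_3(\varepsilon)\asymp\frac1{\log(1/\varepsilon)},\qquad \omega_4(\varepsilon)\asymp\frac1{\log^*(1/\varepsilon)},$$
where $\log^*s$ is the number of logarithms needed to bring $s$ down to $1$.

In the first part of the paper, $\Omega$ is any compact set which is locally $C^{1,1}$-diffeomorphic to polyhedral cones. Under the classical inward pointing condition, we prove that on short intervals (1.2) holds with $\omega=K\omega_n^\theta$ for some $\theta>0$. On an arbitrary bounded interval it holds with a finite iterate of such a function. If the cones have convex complements, then $\theta=1$.

In the second part we show that, outside a cube in $\mathbb R^n$ with $n\ge3$, the short-time bound $K\omega_n$ is optimal up to the constant. In the examples $x^*$ is feasible and starts in the interior of $\Omega$, while $F$ is independent of $x$ and contains a fixed neighborhood of the origin. The example may depend on $\varepsilon$, but for each $\kappa>0$ a single one gives the lower bound $c\,\omega_n^{1+\kappa}$ for all small $\varepsilon$. Hence the estimate of [8] fails for unions, for every exponent, already in $\mathbb R^3$.

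The hierarchy arises as follows. A trajectory which circles a vertex at distance $r$ has time to visit the edges about $1/r$ times. Near an edge the problem has one dimension less, and each visit applies the lower dimensional modulus to the current error. Passing from dimension $n-1$ to $n$ therefore amounts to iterating a function.

We borrow several ideas. Interpolating with an inward velocity and then applying Filippov's theorem is the method of [8]; related constructions on convex sets appear in [2, 6]. In place of convexity we use star-shapedness, a familiar tool for constrained Hamilton–Jacobi equations [7]. The hierarchy is well known in the analysis of algorithms [15], and our nested loops resemble the weak computation of Ackermann's function by Petri nets [13].

Section 2 collects notation and elementary facts. The NFT theorem is stated and proved in Sect. 3, and its optimality in Sect. 4. Section 5 draws consequences for the value function.

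## 2. Preliminaries

### 2.1. Basic notations and definitions

We write $\operatorname{Int}S$, $S^c$ and $\overline{co}\,S$ for the interior, the complement and the closed convex hull of $S\subset\mathbb R^n$. Open and closed Euclidean balls are $B(x,r)$ and $\bar B(x,r)$, the maximum norm is $|\cdot|_\infty$, and $\mathbf e_1,\dots,\mathbf e_n$ is the canonical basis. The Clarke tangent and normal cones are $C_S(x)$ and $N_S(x)$; see [1]. The uniform norm of a path on its interval of definition is $\|\cdot\|$.

We use the theorems of Filippov and of Filippov–Ważewski in the following form ([9], [1, Sect. 10.4]).

**Theorem 2.1.** *Let $F:[a,b]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ be bounded, with nonempty closed values, measurable in $t$ and $L$-Lipschitz in $x$.*

*(i) For every absolutely continuous $y$ and every $x_0$ there is an $F$-trajectory $x$ with $x(a)=x_0$ and*
$$|x(t)-y(t)|\le \exp(L(t-a))\Big(|x_0-y(a)|+\int_a^t\operatorname{dist}\big(\dot y(s),F(s,y(s))\big)\,ds\Big).$$

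*(ii) Every $\overline{co}\,F$-trajectory is a uniform limit of $F$-trajectories with the same initial point.*

### 2.2. Polyhedral cones

**Definition.** A *polyhedral cone* $\Gamma\subset\mathbb R^n$ is a nonempty finite union of sets, each defined by finitely many inequalities $\ell(x)\ge0$ with $\ell$ linear. Its *kernel* is the closed convex cone
$$\ker\Gamma\doteq\{w\mid \Gamma+w\subset\Gamma\}\subset\Gamma .$$
Its *rank* is the codimension of the subspace $E(\Gamma)\doteq\ker\Gamma\cap(-\ker\Gamma)$.

**Lemma 2.2.** *Let $\Gamma$ be a polyhedral cone and $E=E(\Gamma)$.*

*(i) $C_\Gamma(0)\subset\ker\Gamma$.*

*(ii) There are $\delta\in\,]0,1]$ and finitely many polyhedral cones $\Gamma'$ of smaller rank, with $\ker\Gamma\subset\ker\Gamma'$, such that for every $z\in\Gamma\setminus E$ one of them coincides with $\Gamma$ in $B(z,\delta\operatorname{dist}(z,E))$.*

*(iii) If $\Gamma$ has rank at most $2$ and $\ker\Gamma$ has interior points, then $\Gamma$ is convex or is the union of two closed half-spaces.*

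*(iv) Suppose that $\Gamma^c$ is nonempty and convex. Let $\mathcal L$ be the set of linear forms of norm one which are nonpositive on $\Gamma^c$, and let $\psi\doteq\max_{\ell\in\mathcal L}\ell$. Then every $\ell\in\mathcal L$ is nonnegative on $\ker\Gamma$, and for $s\ge0$,*
$$\bar B(x,s)\subset\Gamma\iff\psi(x)\ge s .$$

*Proof.* (i) Let $v\in C_\Gamma(0)$ and $x\in\Gamma$. There are $v_k\to v$ with $x/k+v_k/k\in\Gamma$. Hence $x+v_k\in\Gamma$, and $x+v\in\Gamma$.

(ii) Let $z\in\Gamma\cap E^\perp$ be a unit vector. Discard the convex pieces of $\Gamma$ which do not contain $z$, and in the others discard the inequalities which are strict at $z$. This gives a polyhedral cone $\Gamma'$ which coincides with $\Gamma$ near $z$ and is invariant under translations along $z$.

If $x\in\Gamma'$ and $w\in\ker\Gamma$, then $z+sx\in\Gamma$ for small $s>0$. Thus $z+s(x+w)\in\Gamma$, and $x+w\in\Gamma'$. So $\ker\Gamma\subset\ker\Gamma'$ and $E+\mathbb Rz\subset E(\Gamma')$. By compactness, finitely many such cones and one $\delta$ serve for all unit vectors in $\Gamma\cap E^\perp$. The general case follows because all the cones are invariant under dilations and under translations by $E$.

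(iii) Only rank $2$ needs an argument, and after factoring out $E$ we may assume $n=2$. Let $w\in\operatorname{Int}\ker\Gamma$. Each line $x+\mathbb Rw$ meets $\Gamma$ in a nonempty closed set, invariant under positive translations along $w$. If this set were the whole line, then $-w\in\Gamma$, whence $0\in\operatorname{Int}\Gamma$ and $\Gamma=\mathbb R^2$. So $\Gamma$ is the epigraph of a positively homogeneous function of one variable. Such a function is the maximum or the minimum of two linear ones.

(iv) If $z\in\Gamma^c$ and $w\in\ker\Gamma$, then $z-tw\in\Gamma^c$ for all $t\ge0$, which gives $\ell(w)\ge0$. Each $\ell\in\mathcal L$ is negative on the open set $\Gamma^c$, which gives the implication from right to left. For the converse, separate the ball from the convex cone $\Gamma^c$. $\square$

### 2.3. The Ackermann hierarchy

For integers $N\ge1$ let
$$A_1(N)\doteq2N,\qquad A_{k+1}(N)\doteq A_k^{\circ N}(1),$$
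where $\circ N$ denotes $N$-fold iteration. Thus $A_2(N)=2^N$, and $A_3(N)$ is a tower of $N$ twos. From $A_{k+1}(N+1)=A_k(A_{k+1}(N))$ one sees by induction that each $A_k$ is strictly increasing and that
$$2N\le A_k(N)\le A_{k+1}(N),\qquad A_{k+1}(N+1)\ge2A_{k+1}(N),\qquad A_k^{\circ j}(N)\le A_{k+1}(j+N). \tag{2.1}$$
For $s,\varepsilon>0$ and $d\ge2$ define
$$\alpha_k(s)\doteq\min\{N\ge1\mid A_k(N)\ge s\},\qquad \omega_d(\varepsilon)\doteq\frac1{\alpha_{d-1}(1/\varepsilon)} .$$
Each $\omega_d$ is nondecreasing and tends to $0$ with $\varepsilon$. By (2.1),
$$\min\{\varepsilon,1\}\le\omega_d(\varepsilon)\le\omega_{d+1}(\varepsilon)\le1,\qquad\omega_d(2\varepsilon)\le2\omega_d(\varepsilon),\qquad\omega_2(\varepsilon)\le2\varepsilon. \tag{2.2}$$

## 3. A neighboring feasible trajectories theorem for re-entrant corners

The constraint set is assumed to be of the following kind.

**(PC)** $\Omega$ is compact. For each $z\in\Omega$ there are a polyhedral cone $\Gamma_z$ and a $C^{1,1}$ diffeomorphism $\Phi_z$ of an open neighborhood $V_z$ of $z$ onto an open set, such that $\Phi_z(z)=0$ and $\Phi_z(\Omega\cap V_z)=\Gamma_z\cap\Phi_z(V_z)$.

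Finite unions of convex polytopes satisfy (PC). So does every compact set obtained by unions and intersections from finitely many sets $\{\phi_i\ge0\}$, where, as in [8], the $\phi_i$ are of class $C^{1,1}_{loc}$ and those vanishing at any given point have linearly independent gradients there.

The hypotheses on $F:[0,T]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ are those of [8], except that the constant in the last one may depend on the point.

- **(A1)** $F$ has nonempty closed values.
- **(A2)** $F(\cdot,x)$ is measurable for each $x$.
- **(A3)** $F(t,\cdot)$ is $L$-Lipschitz for each $t$.
- **(A4)** $F(t,x)\subset\bar B(0,M)$ for all $(t,x)$.
- **(A5)** For each $z\in\partial\Omega$ there is $\rho_z>0$ such that, for every $t$, some $v\in F(t,z)$ satisfies $\langle\nu,v\rangle\le-\rho_z$ for all unit vectors $\nu\in N_\Omega(z)$.

The condition on $v$ in (A5) says that $\bar B(v,\rho_z)\subset C_\Omega(z)$.

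**Theorem 3.1.** *Assume (PC) and (A1)–(A5), and let $d\ge2$ be an upper bound for the ranks of the cones $\Gamma_z$, for instance $d=\max\{n,2\}$. There are $K,T_0>0$ and $\theta\in\,]0,1]$, depending on $F$ only through $L$, $M$ and the numbers $\rho_z$, with the following property.*

*Let $x^*$ be an $F$-trajectory on $[t_0,t_1]\subset[0,T]$, where $t_1-t_0\le T_0$. Let $x_0\in\Omega$ and $\varepsilon>0$ satisfy*
$$|x_0-x^*(t_0)|\le\varepsilon,\qquad \max_t\operatorname{dist}(x^*(t),\Omega)\le\varepsilon .$$
*Then there is an $F$-trajectory $x$ with $x(t_0)=x_0$, with $x(t)\in\operatorname{Int}\Omega$ for $t\in\,]t_0,t_1]$, and with*
$$\|x-x^*\|\le\varpi(\varepsilon)\doteq\varepsilon+K\,\omega_d(\varepsilon)^\theta . \tag{3.1}$$
*If every $\Gamma_z$ has a convex (possibly empty) complement, one can take $\theta=1$.*

Applying the theorem on consecutive intervals gives the following.

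**Corollary 3.2.** *Under the same hypotheses, the restriction $t_1-t_0\le T_0$ can be dropped if $\varpi$ is replaced by $\varpi^{\circ k}$, where $k=\lceil T/T_0\rceil$.*

**Remark 3.1.** For $d=2$, and in particular in the plane, this is a Hölder estimate on all of $[0,T]$. For $d\ge3$ we do not know whether the iteration is needed on long intervals. We make no claim about the best $\theta$ for general cones.

Most of the proof takes place on a cone. Fix a closed convex cone $\mathcal C$ and constants $0<\rho\le1\le M$, and set
$$\mathcal C_\rho\doteq\{v\mid\bar B(v,\rho)\subset\mathcal C\},\qquad\theta\doteq\frac{\rho}{4M}.$$
A *model multifunction* is a convex valued $F$, defined for $t\in[0,T']$ with $T'\le1$, which satisfies (A1)–(A4) and
$$L\le\frac\rho{32M},\qquad F(t,x)\cap\mathcal C_\rho\ne\emptyset\quad\text{for all }(t,x).$$
In Lemmas 3.3–3.6, $\Gamma$ is a polyhedral cone with $\mathcal C\subset\ker\Gamma$, and $x^*$ is a trajectory of a model multifunction with
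$$x^*(0)\in\Gamma,\qquad\max_t\operatorname{dist}(x^*(t),\Gamma)\le\varepsilon .$$
A *correction* of $x^*$ is an $F$-trajectory $x:[0,T']\to\Gamma$ with $x(0)=x^*(0)$. Its *size* is $\|x-x^*\|$. The letter $C$ denotes constants depending only on $\rho$, $M$ and $\Gamma$.

Two operations will be used repeatedly.

- *Prolongation.* If a trajectory is changed by at most $\eta$ up to some time, then by Theorem 2.1(i) the new one can be continued to $T'$ within distance $2\eta$ of the old one.
- *Rescaling.* For $0<h\le1$, on an interval of length at most one, $s\mapsto x^*(a+hs)/h$ is a trajectory of the model multifunction $F(a+hs,hx)$.

Choose a measurable selection $v(t)\in F(t,x^*(t))\cap\mathcal C_\rho$. For a measurable *weight* $\lambda:[0,T']\to[0,1]$ put
$$\Lambda(t)\doteq\int_0^t\lambda\,ds,\qquad y_\lambda(t)\doteq x^*(0)+\int_0^t\big(\lambda v+(1-\lambda)\dot x^*\big)\,ds .$$
Then
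$$|y_\lambda(t)-x^*(t)|\le2M\Lambda(t),\qquad \bar B\Big(\int_0^t\lambda v\,ds,\ \rho\Lambda(t)\Big)\subset\mathcal C . \tag{3.2}$$
We call $\lambda$ *admissible* if $\bar B(y_\lambda(t),\rho\Lambda(t)/8)\subset\Gamma$ for all $t$.

**Lemma 3.3.** *An admissible weight yields a correction of size at most $3M\Lambda(T')$. In particular, a correction of size at most $3MT'$ always exists.*

*Proof.* By convexity $\dot y_\lambda(t)\in F(t,x^*(t))$, so $\operatorname{dist}(\dot y_\lambda,F(t,y_\lambda))\le2LM\Lambda$. Theorem 2.1(i) gives a trajectory $x$ starting at $x^*(0)$ with
$$|x(t)-y_\lambda(t)|\le4LM\Lambda(t)\le\rho\Lambda(t)/8.$$
This is a correction of the required size. By (3.2), the weight $\lambda\equiv1$ is admissible. $\square$

The next lemma treats trajectories which start near the kernel. It does not involve the rank.

**Lemma 3.4.** *If $\operatorname{dist}(x^*(0),\ker\Gamma)\le\varepsilon$, there is a correction of size at most $C\varepsilon^\theta$. If moreover $\Gamma^c$ is convex, there is one of size at most $C\varepsilon$.*

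*Proof.* **1.** For an absolutely continuous weight, integration by parts gives
$$y_\lambda(t)=(1-\lambda(t))x^*(t)+\lambda(t)x^*(0)+\int_0^t\lambda v\,ds+\int_0^t\dot\lambda(s)\big(x^*(s)-x^*(0)\big)\,ds. \tag{3.3}$$
Take $s_0\doteq4\varepsilon/\rho$ and $\lambda(t)\doteq\min\{1,(s_0/t)^\theta\}$. We claim that
$$\bar B\big(y_\lambda(t),\rho\Lambda(t)/2\big)\subset\Gamma,\qquad\Lambda(t)\le\tfrac43s_0^\theta\,t^{1-\theta}. \tag{3.4}$$
The bound on $\Lambda$ holds because $\theta\le1/4$. For $t\le s_0$ the inclusion follows from (3.2).

Let $t\ge s_0$. The sum of the first two terms in (3.3) is within $\varepsilon$ of $\Gamma+\ker\Gamma=\Gamma$, and $\varepsilon\le\rho\Lambda(t)/4$. Since $s|\dot\lambda(s)|\le\theta\lambda(s)$, the last term has norm at most $M\theta\Lambda(t)=\rho\Lambda(t)/4$. Together with (3.2), this proves (3.4). Lemma 3.3 gives the first assertion.

**2.** Let $\Gamma^c$ be convex. We may assume that it is nonempty, and we take $\mathcal L$ and $\psi$ from Lemma 2.2(iv). Put $s_1\doteq(22M/\rho)^{1/\theta}s_0$, so that $\varepsilon\le\rho s_1/16$. If $T'\le s_1$, use $\lambda\equiv1$.

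Otherwise let $\lambda_1$ equal the weight of Step 1 on $[0,s_1]$ and vanish afterwards. Let $\Lambda_1$ be its primitive and $y_1\doteq y_{\lambda_1}$. Let $\hat y$ be the path with weight $1$. By (3.2), (3.4) and Lemma 2.2(iv),
$$\|y_1-x^*\|\le\rho s_1/8,\qquad \ell(\hat y(t))\ge\rho t-\varepsilon\quad\text{for all }\ell\in\mathcal L. \tag{3.5}$$

Let $s_2$ be the first time $t\ge s_1$ with $\psi(x^*(t))\le\rho t/2$, or $T'$ if there is none. Set $\mu\doteq s_1/s_2$ and
$$\lambda\doteq\mu+(1-\mu)\lambda_1\ \text{ on }[0,s_2],\qquad\lambda\doteq0\ \text{ afterwards}.$$
Then $\Lambda\le2s_1$. Moreover $y_\lambda=\mu\hat y+(1-\mu)y_1$ on $[0,s_2]$, and $y_\lambda-x^*$ is constant after $s_2$.

**3.** It remains to check that $\psi(y_\lambda)\ge\rho\Lambda/8$. On $[0,s_0]$ we have $\lambda=1$, so this is clear. For $t\in[s_0,s_2]$ we use a form $\ell\in\mathcal L$ with $\ell(y_1(t))=\psi(y_1(t))$, noting that $\ell(\hat y(t))\ge\rho t/2$.

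- If $s_0\le t\le s_1$, then $\psi(y_1)\ge\rho\Lambda_1/2$ by (3.4). Hence $\psi(y_\lambda)\ge\rho\Lambda/2$.
- If $s_1\le t<s_2$, then $\psi(y_1)\ge\rho t/2-\rho s_1/8$. Hence $\psi(y_\lambda)\ge\rho t/4\ge\rho\Lambda/4$.

If $s_2=T'$, we are done by continuity. Otherwise, for $t\ge s_2$ and every $\ell\in\mathcal L$, (3.5) gives
$$\ell\big(y_\lambda(t)-x^*(t)\big)\ge\mu\Big(\frac{\rho s_2}2-\varepsilon\Big)-\frac{\rho s_1}8\ge\frac{3\rho s_1}8-\varepsilon .$$
As $\psi(x^*)\ge-\varepsilon$, we get $\psi(y_\lambda)\ge\rho s_1/4\ge\rho\Lambda/8$. So $\lambda$ is admissible, and the correction has size at most $6Ms_1=C\varepsilon$. $\square$

**Lemma 3.5.** *Let $\Gamma$ have rank at most $2$ and let $\varepsilon\le1$. There is a correction of size at most $C\varepsilon^\theta$. There is one of size at most $C\varepsilon$ if $\Gamma^c$ is convex, or if $x^*(t)\in\Gamma$ for all $t\le1/2$.*

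*Proof.* By Lemma 2.2(iii), the following cases are exhaustive. The case $\Gamma=\mathbb R^n$ is trivial and we exclude it.

**1.** Let $\Gamma=\{\ell\ge0\}$ with $|\ell|=1$. This case is classical [12]. Take $\lambda=1$ where $\ell(\dot x^*)\le\rho/2$, until $\Lambda$ reaches $4\varepsilon/\rho$, and $\lambda=0$ otherwise. Up to that moment $\ell(\dot y_\lambda)\ge\rho/2$, so $\ell(y_\lambda)\ge\rho\Lambda/2$. Afterwards $\ell(y_\lambda)\ge-\varepsilon+\rho\Lambda/2=\rho\Lambda/4$. Thus $\lambda$ is admissible, and the size is at most $C\varepsilon$.

**2.** Let $\Gamma=H_1\cup H_2$ with $H_i=\{\ell_i\ge0\}$, $|\ell_i|=1$, and say $x^*(0)\in H_1$. By Lemma 2.2(iv), $\mathcal C\subset\ker\Gamma=H_1\cap H_2$. Let $\bar t$ be the first time at which $\ell_1(x^*)=-2\varepsilon$, or $T'$ if there is none. Apply Step 1 to $H_1$ on $[0,\bar t]$ and prolong. The resulting trajectory $\tilde x$ lies in $\Gamma$ up to time $\bar t$ and is within $C\varepsilon$ of $x^*$.

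If $\bar t<T'$, then $\ell_2(x^*(\bar t))\ge-\varepsilon$, so $x^*(\bar t)+(2\varepsilon/\rho)v(\bar t)\in\ker\Gamma$. Hence Lemma 3.4 applies to $\tilde x$ on $[\bar t,T']$, with $C\varepsilon$ in place of $\varepsilon$. The total size is at most $C\varepsilon$.

**3.** Let $\Gamma$ be convex. Then $\ker\Gamma=\Gamma$, and Lemma 3.4 gives all the assertions except the last. Suppose that $x^*(t)\in\Gamma$ for $t\le1/2$, and take the constant weight $\lambda\doteq\min\{1,4\varepsilon/\rho\}$. We may assume $\lambda<1$. The last term in (3.3) vanishes. The sum of the first two lies in $\Gamma$ for $t\le1/2$, and within $\varepsilon\le\rho\Lambda(t)/2$ of $\Gamma$ for $t\ge1/2$. So $\lambda$ is admissible, and the size is at most $C\varepsilon$. $\square$

We can now prove the estimate on a cone.

**Lemma 3.6.** *Let $\Gamma$ have rank at most $d$, where $d\ge2$. There is a correction of size at most $C\omega_d(\varepsilon)^\theta$. If $\Gamma^c$ is convex, there is one of size at most $C\omega_d(\varepsilon)$.*

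*Proof.* By Lemma 3.3 we may assume $\varepsilon\le1$. We argue by induction on $d$. For $d=2$ the claim follows from Lemma 3.5 and (2.2). Let $d\ge3$. By (2.2) we may suppose that the rank is exactly $d$. Take $E$, $\delta$ and the cones $\Gamma'$ from Lemma 2.2(ii), and put $R\doteq4M/\delta$.

**1.** Let $C_1\ge1$ be a constant, to be fixed in Step 2 in terms of the cones $\Gamma'$. Given an integer $N\ge2$, define
$$u_0\doteq N\varepsilon,\qquad u_{j+1}\doteq\begin{cases}C_1u_j&\text{if }d=3\text{ and }j\ge1,\\ C_1\,\omega_{d-1}(u_j)^\theta&\text{otherwise.}\end{cases}$$
We claim that there is an integer $q$, independent of $N$ and $\varepsilon$, such that
$$\varepsilon\le1/A_{d-1}(qN)\quad\Longrightarrow\quad u_0,\dots,u_N\le1. \tag{3.6}$$

For $d=3$ we have $u_j\le C_1^N(2N\varepsilon)^\theta$ for $1\le j\le N$, and $A_2(qN)=2^{qN}$. So any large $q$ will do.

For $d\ge4$ write $A=A_{d-2}$. Since $A(m)\ge2^m$, there is an integer $m_0$ with $C_1A(m)^{-\theta}\le1/m$ for all $m\ge m_0$. For such $m$,
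$$u_j\le1/A(A(m))\quad\Longrightarrow\quad u_{j+1}\le1/m .$$
It therefore suffices that $u_0\le1/A^{\circ2N}(m_0)$. By (2.1),
$$N\,A^{\circ2N}(m_0)\le2^NA_{d-1}(2N+m_0)\le A_{d-1}(3N+m_0),$$
so $q=3+m_0$ works.

Now let $N$ be the largest integer with $qN<\alpha_{d-1}(1/\varepsilon)$. If $N<2$, then $\omega_d(\varepsilon)\ge1/(2q)$ and Lemma 3.3 suffices. Otherwise (3.6) applies, and
$$h\doteq1/N\le2q\,\omega_d(\varepsilon). \tag{3.7}$$

**2.** Starting from $x^0\doteq x^*$, we construct trajectories $x^j$ on $[0,T']$ with $x^j(0)=x^*(0)$ and
$$x^j(t)\in\Gamma\ \text{ for }t\le jh,\qquad\varepsilon+\|x^j-x^*\|\le hu_j . \tag{3.8}$$
We stop as soon as $jh\ge T'$ or $\operatorname{dist}(x^j(jh),E)<Rh$. This happens for some $j\le N$.

Suppose that we have not stopped at $j$, and let $z\doteq x^j(jh)$. In $B(z,4Mh)$ the cone $\Gamma$ coincides with one of the cones $\Gamma'$. For $|t-jh|\le h$, the point $x^j(t)$ and its nearest points in $\Gamma$ lie within $2Mh$ of $z$. Hence $\operatorname{dist}(x^j(t),\Gamma')\le hu_j$ for these $t$.

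Correct $x^j$ with respect to $\Gamma'$ as follows, intersecting all intervals with $[0,T']$.

- If $d=3$ and $j\ge1$, rescale $[(j-1)h,(j+1)h]$ by $2h$ and use the last assertion of Lemma 3.5. The size is at most $Chu_j$.
- Otherwise, rescale $[jh,(j+1)h]$ by $h$ and use the induction hypothesis. The size is at most $Ch\,\omega_{d-1}(u_j)^\theta$.

The corrected piece stays within $3Mh$ of $z$, so it lies in $\Gamma$. Keep $x^j$ before this piece and prolong after it. This defines $x^{j+1}$. Since $u_j\le1$ implies $u_j\le\omega_{d-1}(u_j)^\theta$, property (3.8) holds for $j+1$ with $C_1\doteq1+2C$.

**3.** At the final index, $x^j$ is within $h$ of $x^*$ and of $\Gamma$. If $jh\ge T'$, it is a correction. If not, $\operatorname{dist}(x^j(jh),\ker\Gamma)<Rh$, and we apply Lemma 3.4 on $[jh,T']$ with $Rh$ in place of $\varepsilon$. The total size is at most $Ch^\theta$, and at most $Ch$ when $\Gamma^c$ is convex. We conclude by (3.7). $\square$

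*Proof of Theorem 3.1.* **1.** Fix $z\in\Omega$ and write $\Phi=\Phi_z$, $\Gamma=\Gamma_z$. Let
$$\mathcal C\doteq C_\Gamma(0)=D\Phi(z)\,C_\Omega(z).$$
By Lemma 2.2(i), $\mathcal C\subset\ker\Gamma$. Let $\pi$ be the projection onto a ball $\bar B(0,r)\subset\Phi(V_z)$, and set
$$G(t,\xi)\doteq D\Phi(x)F(t,x),\qquad x=\Phi^{-1}(\pi(\xi)).$$
Then $G$ satisfies (A1)–(A4) with some constants $L'$ and $M'\ge1$.

There is $\rho\in\,]0,1]$ such that $G(t,0)$ meets $\mathcal C_{2\rho}$ for all $t$. This follows from (A5) if $z\in\partial\Omega$, and from $\mathcal C=\mathbb R^n$ otherwise. After decreasing $r$, every set $G(t,\xi)$ meets $\mathcal C_\rho$.

Choose $\tau>0$ with $\tau L'\le\rho/(32M')$ and $\tau M'<r/2$. For $t_1-t_0\le\tau$ and $T'\doteq(t_1-t_0)/\tau$, the multifunction
$$\tilde G(s,\xi)\doteq G(t_0+\tau s,\tau\xi),\qquad s\in[0,T'],$$
has all the properties of a model multifunction except convexity. A $G$-trajectory on $[t_0,t_1]$ starting in $B(0,r/2)$ remains in $B(0,r)$, where $\Phi$ identifies $F$-trajectories with $G$-trajectories.

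Cover $\Omega$ by finitely many of the sets $\Phi_z^{-1}(B(0,r/4))$. Let $T_0$ be the least of the corresponding numbers $\tau$, and $\theta$ the least of the exponents given by Lemma 3.6. If all the complements are convex, take $\theta=1$. We work in a chart of this covering which contains $x_0$, and put $\xi_0\doteq\Phi(x_0)/\tau\in\Gamma$.

**2.** Choose a measurable selection $v(s)\in\tilde G(s,\xi_0)\cap\mathcal C_\rho$. Theorem 2.1(i) gives a $\tilde G$-trajectory $\zeta$ with $|\zeta(s)-\xi_0-\int_0^sv|\le\rho s/2$. Therefore
$$\bar B(\zeta(s),\rho s/2)\subset\Gamma,\qquad s\in[0,T']. \tag{3.9}$$
The corresponding $F$-trajectory lies in $\operatorname{Int}\Omega$ for $t>t_0$ and is within $\varepsilon+2MT_0$ of $x^*$. For $K$ large, this proves (3.1) whenever $\varepsilon$ exceeds any fixed $\varepsilon_1>0$.

**3.** Let $\varepsilon\le\varepsilon_1$. If $\varepsilon_1$ is small, $x^*$ corresponds to a $\tilde G$-trajectory $\xi^*$ which starts within $\varepsilon'\doteq C\varepsilon$ of $\xi_0$ and stays within $\varepsilon'$ of $\Gamma$. Put $\bar s\doteq2\varepsilon'/\rho$. Up to time $\bar s$ we follow $\zeta$, which is within $C\varepsilon$ of $\xi^*$ there. If $\bar s\ge T'$, this finishes the proof.

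Otherwise fix a unit vector $w\in\operatorname{Int}\mathcal C$. Then $\Gamma+\varepsilon'w\subset\operatorname{Int}\Gamma$, and $\zeta(\bar s)\in\Gamma+\varepsilon'w$ by (3.9). By Theorem 2.1(i), some trajectory starting from $\zeta(\bar s)$ stays within $C\varepsilon$ of $\xi^*$, and hence within $C\varepsilon$ of $\Gamma+\varepsilon'w$.

After a translation, Lemma 3.6 applies to this trajectory and to $\overline{co}\,\tilde G$. We obtain a $\overline{co}\,\tilde G$-trajectory on $[\bar s,T']$ which starts at $\zeta(\bar s)$, lies in $\Gamma+\varepsilon'w$, and is within $C\omega_d(C\varepsilon)^\theta$ of $\xi^*$. Its image is a compact subset of $\operatorname{Int}\Gamma$. By Theorem 2.1(ii), it can be replaced by a $\tilde G$-trajectory in $\operatorname{Int}\Gamma$ with the same initial point and at most twice that bound. Returning to the original variables and using (2.2), we get (3.1). $\square$

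## 4. Optimality of the estimate outside a cube

For a Lipschitz path $\gamma$ in $\mathbb R^d$ with $|\dot\gamma|_\infty\le1$, define
$$F_\gamma(t)\doteq\overline{co}\,\big(\{\dot\gamma(t)\}\cup[-\rho_d,\rho_d]^d\big),\qquad\rho_d\doteq\sigma^{d-2},\quad\sigma\doteq\tfrac1{144},$$
with $\dot\gamma\doteq0$ where the derivative does not exist. In this section
$$\Omega\doteq\bar B(0,5n)\ \setminus\ ]-4,0[^n,\qquad n\ge3 .$$
The ball serves only to make $\Omega$ compact. This set satisfies (PC), with cones whose complements are convex. For $d=n$, all the multifunctions $F_\gamma$ satisfy (A1)–(A5) with the same constants $L=0$, $M=\sqrt n$ and $\rho_z=\rho_n$. Theorem 3.1 therefore gives them a common bound $K\omega_n(\varepsilon)$, for $\varepsilon\le1$ and small $T$. The next theorem gives the matching lower bound.

**Theorem 4.1.** *Let $n\ge3$ and $0<T\le1$.*

*(i) For every $\varepsilon\in\,]0,1]$ there is a path $x^*:[0,T]\to\Omega$ with $|\dot x^*|_\infty\le1$ and the following property. The points $x^*(0)$ and $x_0\doteq x^*(0)-\varepsilon\mathbf e_1$ lie in $\operatorname{Int}\Omega$, and every feasible $F_{x^*}$-trajectory $x$ with $x(0)=x_0$ satisfies*
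$$\|x-x^*\|\ge\frac T{32}\,\omega_n(\varepsilon).$$

*(ii) For every $\kappa>0$ there are $c>0$ and a single path $x^*$ for which the same holds for all $\varepsilon\in\,]0,1]$, with the lower bound $c\,\omega_n(\varepsilon)^{1+\kappa}$.*

Near the origin $\Omega$ coincides with $\Sigma_n$, where
$$\Sigma_d\doteq\{x\in\mathbb R^d\mid\max_ix_i\ge0\}.$$
We first describe the paths, which are built by recursion on the dimension.

**Definition.** A *pattern* in dimension $d\ge2$ is a piecewise affine path $\beta:[0,1]\to\Sigma_d$ such that $|\dot\beta|_\infty\le1$, $\beta(1)=0$, $\beta_1(0)=\beta_2(0)=0$, and all coordinates of $\beta(0)$ are nonpositive. The zero path is a pattern.

**Definition.** Let $d\ge3$ and $r>0$, let $(i,j,k)$ be a permutation of $(1,2,3)$, and let $\beta$ be a pattern in dimension $d-1$. Write $\hat x\doteq(x_j,x_i,x_4,\dots,x_d)$. A *leg* with scale $r$, indices $(i,j,k)$ and pattern $\beta$ is a path $\gamma:[0,3r]\to\mathbb R^d$ such that $\gamma_k(t)=(t-3r)/2$ throughout, and:

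- on $[0,r]$, $\hat\gamma(t)=\sigma r\beta(t/r)$;
- on $[r,2r]$, $\gamma_j=0$, and the other coordinates of $\hat\gamma$ go affinely from $0$ to $-r/2$;
- on $[2r,3r]$, $\gamma_j=0$, and the other coordinates of $\hat\gamma$ go affinely from $-r/2$ to arbitrary values in $[-3r/2,0]$.

A leg lies in $\Sigma_d$ and satisfies $|\dot\gamma|_\infty\le1$. It starts at a point of $[-3r/2,0]^d$ with $\gamma_i=\gamma_j=0$, and it can end at any point of that cube with $\gamma_j=\gamma_k=0$. In particular it can end at the origin, or it can be followed by any leg with scale at most $r$ and indices $(j,k,i)$. Legs will always be concatenated in this way.

**Definition.** Put $\beta^{2,m}\doteq0$ for all $m\ge1$. For $d\ge3$, a *stage* of type $(N,r)$ in dimension $d$ is a concatenation of $N$ blocks, each consisting of five legs of scale $r$. In the $p$-th block, the first leg has the pattern $\beta^{d-1,m_p}$, where
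$$m_p\doteq A_{d-2}^{\circ(N-p)}(1),$$
and the other four have the zero pattern. A stage lasts $15Nr$. Finally, $\beta^{d,m}$ is the stage of type $(m,1/(15m))$ which begins with the indices $(2,1,3)$ and ends at the origin. It is a pattern in dimension $d$.

Now let $x$ be an $F_\gamma$-trajectory with values in $\Sigma_d$, and let $e\doteq x-\gamma$. By measurable selection,
$$\dot e=\lambda\,(w-\dot\gamma),\qquad0\le\lambda\le1,\quad|w|_\infty\le\rho_d . \tag{4.1}$$
Let $D$ be a positive primitive of $2\lambda$. We say that $x$ *lags in coordinate $j$* at time $t$ if
$$|e(t)|_\infty\le D(t),\qquad e_j(t)\le-D(t)/8. \tag{4.2}$$
Since $|\dot e|_\infty\le\dot D$, the first inequality persists at all later times.

Along a leg, a lag in coordinate $j$ must be made up, and doing so creates a larger one in coordinate $k$.

**Lemma 4.2.** *Let $\gamma$ be a leg with scale $r$ and indices $(i,j,k)$. Suppose that $x$ lags in coordinate $j$ at time $0$ and that $|e|_\infty<r/2$ on $[0,3r]$. Then $\hat x(t)\in\Sigma_{d-1}$ for $t\le r$, the trajectory $x$ lags in coordinate $k$ at time $3r$, and $D(3r)\ge19D(0)$.*

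*Proof.* For $t\le r$ we have $x_k(t)<0$, which gives the first assertion.

At time $2r$ we have $\gamma_j=0$, and all the other coordinates of $\gamma$ equal $-r/2$. So $x(2r)\in\Sigma_d$ forces $e_j(2r)\ge0$. By (4.1), $\dot e_j\le2\sigma\lambda$. Therefore
$$\tau\doteq\int_0^{3r}\lambda\,dt\ \ge\ \frac{D(0)}{16\sigma}=9D(0),$$
and $D(3r)=D(0)+2\tau\ge19D(0)$. Moreover $\dot e_k\le(\sigma-\tfrac12)\lambda\le-\tfrac38\lambda$, so
$$e_k(3r)\le D(0)-\tfrac38\tau\le-\tfrac18\big(D(0)+2\tau\big)=-\tfrac18D(3r).\qquad\square$$

**Lemma 4.3.** *Let $\gamma$ be a stage of type $(N,r)$ in dimension $d\ge3$, whose first leg has indices $(i,j,k)$. Suppose that $x$ lags in coordinate $j$ at time $0$ and that*
$$D(0)\ge\frac{4r}{A_{d-1}(N)} .$$
*Then $|e(t)|_\infty\ge r/2$ at some time during the stage.*

*Proof.* We use induction on $d$. Suppose that $|e|_\infty<r/2$ throughout. Then Lemma 4.2 applies to each leg in turn. Put $u(t)\doteq4r/D(t)$. We claim that
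$$u\le A_{d-2}(m_p)\text{ at the start of block }p\quad\Longrightarrow\quad u\le m_p\text{ at its end}. \tag{4.3}$$

For $d=3$ this is clear, because $A_1(m)=2m$ and each leg divides $u$ by at least $19$.

Let $d\ge4$. Write $m=m_p$ and $\beta=\beta^{d-1,m}$, and let $a$ be the time at which the block starts. With $\hat x$ defined by the indices of its first leg, consider
$$\tilde x(s)\doteq\frac{\hat x(a+rs)}{\sigma r},\qquad s\in[0,1].$$
By Lemma 4.2 this path lies in $\Sigma_{d-1}$. Since $\rho_d/\sigma=\rho_{d-1}$, it is an $F_\beta$-trajectory, and it satisfies (4.1) with the weight $\lambda(a+rs)$. Let $\tilde D$ be the primitive of twice this weight with $\tilde D(0)=D(a)/(\sigma r)$. Then $\tilde x$ lags in its first coordinate at $s=0$, and
$$\tilde D(0)=\frac4{\sigma u(a)}\ge\frac1{A_{d-2}(m)} .$$
As $\beta$ is a stage of type $(m,1/(15m))$, the induction hypothesis gives $|\tilde x-\beta|_\infty\ge1/(30m)$ at some time.

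At the end of the first leg we thus have $D\ge\sigma r/(30m)$, that is, $u\le17280\,m$. The four remaining legs divide $u$ by at least $19^4>17280$. This proves (4.3).

Initially $u\le A_{d-1}(N)=A_{d-2}(m_1)$, and $m_p=A_{d-2}(m_{p+1})$ for $p<N$. Applying (4.3) to each block, we find $u\le m_N=1$ at the end of the stage. At that time (4.2) gives $|e|_\infty\ge D/8\ge r/2$, a contradiction. $\square$

*Proof of Theorem 4.1.* **1.** Take a finite or infinite concatenation of stages in dimension $n$, of types $(N_p,r_p)$, $p=0,1,\dots$, beginning with the indices $(2,1,3)$. Assume that
$$r_0\ge r_1\ge\cdots,\qquad r_0+15\sum_pN_pr_p\le T .$$
A finite concatenation is made to end at the origin, and an infinite one converges to it. Let $P$ be the initial point, so that $P_1=P_2=0$. Define
$$x^*(t)\doteq P+\tfrac12(r_0-t)(\mathbf e_2-\mathbf e_1),\qquad t\in[0,r_0].$$
After time $r_0$, let $x^*$ run through the stages and then rest at the origin.

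The points $x^*(0)$ and $x_0$ have a positive second coordinate, so they lie in $\operatorname{Int}\Omega$. All trajectories starting from them remain in $[-3,3]^n$, where $\Omega$ and $\Sigma_n$ coincide.

**2.** Let $x$ be a feasible trajectory from $x_0$, and take $D(0)=\varepsilon$. Then $x$ lags in coordinate $1$ at time $0$. On $[0,r_0]$ we have $\dot e_1\le-\frac38\lambda\le-\dot D/8$, so it still does at time $r_0$. We claim that
$$N_p\ge\alpha_{n-1}(1/\varepsilon)\quad\Longrightarrow\quad\|x-x^*\|\ge r_p/2. \tag{4.4}$$
Indeed, suppose that $\|x-x^*\|<r_p/2$. Lemma 4.2 carries the lag through the stages preceding the $p$-th. At the start of that stage,
$$D\ge\varepsilon\ge\frac1{A_{n-1}(N_p)}\ge\frac{4r_p}{A_{n-1}(N_p)},$$
and Lemma 4.3 gives a contradiction.

**3.** For (i), use a single stage with $N_0=\alpha_{n-1}(1/\varepsilon)$ and $r_0=T/(16N_0)$.

For (ii), take $N_p=2^p$ and $r_p=c_02^{-p(1+\kappa)}$, with $c_0>0$ small enough. Given $\varepsilon$, apply (4.4) with the least $p$ such that $2^p\ge\alpha_{n-1}(1/\varepsilon)$. Then $2^{-p}\ge\omega_n(\varepsilon)/2$, and the bound follows. $\square$

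## 5. Continuity of the value function

Let $g:\mathbb R^n\to\mathbb R$ and $f_0:[0,T]\times\mathbb R^n\to\mathbb R$ be Lipschitz continuous. For $(t,z)\in[0,T]\times\Omega$, let $V(t,z)$ be the infimum of
$$g(x(T))+\int_t^Tf_0(s,x(s))\,ds$$
over the feasible $F$-trajectories on $[t,T]$ with $x(t)=z$.

**Proposition 5.1.** *(i) Under (PC) and (A1)–(A5), with $\varpi$ and $k$ as in Corollary 3.2, there is a constant $C$ such that*
$$|V(t,z)-V(t,z')|\le C\,\varpi^{\circ k}(|z-z'|)\qquad\text{for all }t\text{ and all }z\ne z'\text{ in }\Omega .$$

*(ii) Let $n\ge3$, let $0<T\le1$, and let $\Omega$ be the set of Sect. 4. There are data $F$, $f_0$, $g$ as in (i), a point $z\in\operatorname{Int}\Omega$ and $c>0$ such that*
$$V(0,z-\varepsilon\mathbf e_1)-V(0,z)\ge c\,\omega_n(\varepsilon)^3\qquad\text{for all }\varepsilon\in\,]0,1].$$
*In particular $V(0,\cdot)$ is continuous, but satisfies no Hölder condition at $z$.*

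*Proof.* (i) By Corollary 3.2, feasible trajectories exist from every point of $\Omega$. Each one starting at $z$ has a feasible neighbor starting at $z'$, at distance at most $\varpi^{\circ k}(|z-z'|)$. Compare their costs, then exchange $z$ and $z'$.

(ii) Take $x^*$ from Theorem 4.1(ii) with $\kappa=1/2$, where we may assume $c\le T$. Let $F=F_{x^*}$, $g=0$, $f_0(s,x)=|x-x^*(s)|$ and $z=x^*(0)$. Then $V(0,z)=0$.

Along a feasible trajectory from $z-\varepsilon\mathbf e_1$, the function $|x-x^*|$ is $2\sqrt n$-Lipschitz and its maximum is at least $b\doteq c\,\omega_n(\varepsilon)^{3/2}$. It is therefore at least $b/2$ on an interval of length $b/(4\sqrt n)$. So the cost is at least $b^2/(8\sqrt n)$. $\square$

**Remark 5.1.** In [8, Thm. 4.1] the value function of a Bolza problem is characterized, under an outward pointing condition, as the unique lower semicontinuous solution of the Hamilton–Jacobi–Bellman equation with absolutely continuous epigraph. The assumption that $\Omega$ is an intersection of smooth sets enters that proof only in Step 1 of Proposition 4.7. There a feasible trajectory in the product of $\Omega$ with a compact interval is approximated by interior ones, and no rate is needed. Such products inherit (PC), so Corollary 3.2 supplies this step for sets with re-entrant corners.
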